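# A Short Proof that Propagating Sampling Bias Is Detectable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias in training data can pass into a model's predictions, and an auditor needs to know when it can be told apart from noise. Ravishankar, Mo, McFowland and Neill (2023) answer this question for differential sampling bias and the Bias Scan auditor. With $M$ covariate profiles, a score threshold of about $0.202M+0.523\,\Phi^{-1}(1-\alpha)\sqrt M$ controls false positives at level $\alpha$ and detects any fixed bias with full asymptotic power. We give a simpler proof of this guarantee. Using the product rule, we compare the null score with a single i.i.d. sum that does not depend on the data distribution, and then apply the classical central limit theorem. The argument also accounts for the data dependence of the maximizing odds parameter, which the original proof treats as fixed, and it lowers the second constant to its optimal value of about $0.461$.

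## Introduction

A classifier learns the distortions of its training sample along with the signal. If positive outcomes are over-sampled in some subgroup, a consistent classifier will overestimate that subgroup's risk. An auditor with unbiased test data can look for such errors, but must allow for having searched exponentially many subgroups.

Our **problem setup** is that of Ravishankar et al. (2023), abbreviated RMMN. The odds of a positive outcome in the training data are multiplied by $\Delta>1$ on a subgroup $S^T$. A classifier is fitted, and Bias Scan reports the largest log-likelihood ratio score $F^*$ over subgroups of the test data. RMMN's detection guarantee consists of four theorems. The central one, and the only one with a long proof, is Theorem 2, which bounds $F^*$ when no bias is present.

Their proof of that theorem computes the probability that each covariate profile belongs to the best subgroup. It then derives the mean and variance of the profile's contribution through the Gaussian hazard function, maximizes both numerically, and applies the Lyapunov central limit theorem. The contributions are treated as independent censored Gaussians. However, all of them are evaluated at one odds parameter fitted to the whole test set, so this step needs a further argument.

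Our **contributions** are the following:

1. We replace these steps by one inequality, $\mathbb E\,e^{G-W}\le M+1$. Here $G$ is the limiting null score, maximized over all subgroups and all odds parameters, and $W$ is a sum of $M$ i.i.d. variables. Its proof consists of a sign check and the product rule.
2. We deduce Theorem 2, uniformly over data distributions and with optimal constants.
3. We obtain the other three theorems from one translation identity, so the whole guarantee is proved here without any lemma of RMMN.
4. We make precise their informal assumption that $M$ is large, and show that the required size must depend on $\alpha$.

## Related Work

**Detection of subgroup bias:** Bias Scan is due to Zhang and Neill (2016) and builds on the subset scan of Neill (2012). McFowland, Somanchi and Neill (2018) give asymptotic error guarantees for a related scan for treatment effects. As we recall it, the leading constant $0.202$ also appears in a later version of that work. The closest work is RMMN. From it we take the model, the theorem statements, and the first step of the null analysis, which relaxes the scan to all subgroups and expands each profile's contribution to second order. We know of no other proof of their threshold.

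**Suprema of random processes:** Our Lemma 1 has the form of the central condition of statistical learning (van Erven et al. 2015). Controlling a supremum over one parameter through the variation of sample paths is in the spirit of Davies (1987). The use of concavity in Lemma 3 is standard (Hjort and Pollard 1993). Our constant $c\approx0.612$ is the cutoff in the 27 percent rule of Kelley (1939); see also Gelman and Park (2009). What we add is the comparison with $W$, which makes the unequal profile weights drop out.

## Preliminaries

### Notations

The test data $D=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d. copies of $(X,Y)$, where $Y$ is binary and $X$ takes values in a discrete product $V=V_1\times\dots\times V_d$. A **profile** is a value $x$ with $\pi(x)=\mathbb P(X=x)>0$. Put $p(x)=\mathbb P(Y=1\mid X=x)$ and $p_i=p(x_i)$. The training data $\widetilde D$ are i.i.d. from a law $\widetilde{\mathbb P}$.

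A **subgroup** is a set $S\subseteq V$, and $D_S$ consists of the test records with $x_i\in S$. A subgroup is **rectangular** if it is a product of subsets of the $V_j$.

We write $u_+=\max(u,0)$. The variables $Z$ and $Z_x$ are independent standard Gaussians, with density $\phi$, cdf $\Phi$ and tail $\bar\Phi=1-\Phi$. Besides the law of large numbers and the i.i.d. central limit theorem, we use two textbook facts about random vectors $\xi_n\to\xi$ in distribution (Billingsley 1999):

- *Portmanteau theorem:* $\limsup\mathbb P(\xi_n\in A)\le\mathbb P(\xi\in A)$ for closed $A$, and $\liminf\mathbb P(\xi_n\in A)\ge\mathbb P(\xi\in A)$ for open $A$.
- *Skorokhod's theorem:* there are vectors with the same individual laws that converge almost surely.

### Bias Scan

Given predictions $r_i$ for the test records, the score of a subgroup is

$$F(S)=\sup_{0<q\le1}\ \sum_{i:\,x_i\in S}\big[y_i\log q-\log(1-r_i+qr_i)\big].\tag{1}$$

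Bias Scan reports the maximum $F^*$ of $F(S)$ over rectangular $S$. We write $F_u^*\ge F^*$ for the maximum over all $S$.

At the true probabilities, and with $q=e^\theta$, the sum in (1) is

$$L_S(\theta)=\sum_{i:\,x_i\in S}\big[y_i\theta-\log(1-p_i+p_ie^\theta)\big].$$

This function is concave and vanishes at $0$.

## Differential Sampling Bias

**Definition 1** (RMMN). The training data have differential sampling bias $\Delta>1$ on $S$ if

$$\widetilde{\mathbb P}(Y=1\mid X=x)=\frac{\Delta p(x)}{1-p(x)+\Delta p(x)}\qquad\text{for all }x\in S.$$

They are unbiased if $\widetilde{\mathbb P}(Y=1\mid X=x)=p(x)$ for all $x$.

## Theoretical Results

We keep the numbering of RMMN and work under their assumptions:

- **(A1)** The prediction at each $x$ in the training support converges in probability to $\widetilde{\mathbb P}(Y=1\mid X=x)$ as $|\widetilde D|\to\infty$.
- **(A2)** Every profile lies in the training support, and the biased subgroup contains a profile.
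- **(A3)** $0<p(x)<1$ for every $x$.

As in their proofs, the limit $|\widetilde D|\to\infty$ is taken before the limit $n\to\infty$.

For nonempty $D_S$, the function $L_S$ is strictly concave. Let $\log\hat q_{MLE}$ be its maximizer, with $\hat q_{MLE}=0$ or $\infty$ if the outcomes in $D_S$ are all $0$ or all $1$, respectively. Put $F_{old}(S)=\sup_\theta L_S(\theta)$ and

$$Q(\Delta)=-L_S(\log\Delta)=\sum_{i:\,x_i\in S}\big[\log(1-p_i+\Delta p_i)-y_i\log\Delta\big].$$

**Theorem 1.** *Assume (A1)–(A3) and bias $\Delta>1$ on $S$. For fixed test data, as $|\widetilde D|\to\infty$, the score $F(S)$ converges in probability to $F_{old}(S)+Q(\Delta)$ if $\Delta>\hat q_{MLE}$, and to $0$ otherwise.*

**Corollary 1.** *If also $n\to\infty$, then in probability*

$$\frac{F(S)}n\to\mathbb P(X\in S)\;\mathbb E\big[\log(1-p(X)+\Delta p(X))-p(X)\log\Delta\ \big|\ X\in S\big].$$

*The limit is positive and increasing in $\Delta>1$.*

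To describe the null distribution, let $c\in(0.6,0.62)$ solve

$$\phi(c)=2c\,\bar\Phi(c).\tag{2}$$

The difference of the two sides falls from about $0.004$ to about $-0.003$ on this interval, and $c\approx0.6120$. Define

$$\mu=c\,\phi(c)\approx0.202456,\qquad \sigma=\sqrt{2\mu(1-c^2)-\mu^2}\approx0.461.$$

The interval for $c$ already gives $\mu<0.21$ and $\sigma^2<2(0.21)(0.64)<0.523^2$. Fix any $k_1\ge\mu$ and $k_2>\sigma$, and set

$$h(\alpha)=k_1M+k_2\,\Phi^{-1}(1-\alpha)\sqrt M.$$

This includes the constants of RMMN, which are $k_1=\mu$ and $k_2\approx0.523$. Their last assumption asks that $M$ be finite but large enough for Gaussian approximation. We state it as follows.

- **(A4)** The number $M$ of profiles is finite, does not change with $n$, and is at least $M_0(\alpha)$.

The number $M_0(\alpha)$ is supplied by Theorem 2 and depends only on $\alpha$, $k_1$ and $k_2$. With probability tending to one, all $M$ profiles occur in the test data. Write $\mathbb P_\infty=\limsup_{n\to\infty}\limsup_{|\widetilde D|\to\infty}\mathbb P$.

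**Theorem 2.** *There is a universal sequence $\varepsilon_M\to0$ with the following property. Under (A1)–(A3), with unbiased training data and $M$ profiles, every real $h$ satisfies*

$$\mathbb P_\infty(F^*>h)\le\bar\Phi\Big(\frac{h-\mu M}{\sigma\sqrt M}\Big)+\varepsilon_M.\tag{3}$$

*Consequently, for each $\alpha\in(0,\frac12)$ there is an $M_0(\alpha)$ such that, under (A4),*

$$\mathbb P_\infty\big(F^*>h(\alpha)\big)\le\alpha.\tag{4}$$

*If $k_1$ exceeds $\mu$ by any amount, the same holds for each $\alpha\in(0,1)$.*

The next two theorems show that biased training data push the score past this threshold.

**Theorem 3.** *Assume (A1)–(A4) and bias $\Delta>1$ on a rectangular subgroup $S^T$. For each $\alpha\in(0,1)$, we have $\mathbb P(F^*>h(\alpha))\to1$ as $|\widetilde D|\to\infty$ and $n\to\infty$.*

**Theorem 4.** *In the setting of Theorem 3, hold $D_{S^T}$ fixed and suppose that it contains a record with $y_i=0$. Then $\mathbb P(F^*>h(\alpha))\to1$ as $|\widetilde D|\to\infty$ whenever*

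$$\Delta>\Delta_{thresh}=\max\big(1,\ Q^{-1}(h(\alpha)-F_{old}(S^T))\big).$$

*Here $Q$ is formed from $S^T$ and inverted on $[\hat q_{MLE},\infty)$. If $h(\alpha)<0$, take $\Delta_{thresh}=1$.*

Finally, we record that the dependence of $M_0$ on $\alpha$ and the constants in (3) are forced by the problem.

**Proposition 1.** *(a) For any fixed unbiased model with finitely many profiles, (4) fails for all sufficiently small $\alpha$. (b) For each $M$ there is an unbiased model in which $\mathbb P_\infty(F^*>h)\ge\bar\Phi\big((h-\mu M)/(\sigma\sqrt M)\big)-\varepsilon_M$ for all $h$.*

By (a), a fixed cutoff such as the $M>30$ suggested by RMMN can only be a rule of thumb. By (b), $k_1$ cannot be taken below $\mu$. When $k_1=\mu$, part (b) also rules out $k_2<\sigma$ for $\alpha<\frac12$, and rules out $k_2\approx0.523$ for $\alpha>\frac12$. In the boundary case $k_1=\mu$ and $\alpha=\frac12$, inequality (3) gives level $\alpha$ up to the Gaussian approximation error $\varepsilon_M$.

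All proofs are in the Technical Appendix.

## Conclusion

The detection guarantee rests on two facts. Differential sampling bias translates the log-likelihood, which makes the score grow linearly with the size of the test data. Without bias, the limiting score exceeds one fixed i.i.d. sum by at most $2\log(M+1)$ with high probability, whatever the profile probabilities are. Like the original result, ours is asymptotic in the sizes of both datasets. A natural next question is whether the comparison can be made directly for binomial counts, which would cover profiles with few test records.

## Technical Appendix

We first dispose of the training limit. For $r,r'\in(0,1)$ and every $q>0$, the ratio $(1-r+qr)/(1-r'+qr')$ lies between $r/r'$ and $(1-r)/(1-r')$. Hence the score (1) is continuous in the predictions. By (A1)–(A3), as $|\widetilde D|\to\infty$, each score converges in probability to its value at $r_i=\widetilde{\mathbb P}(Y=1\mid X=x_i)$. We use these limiting predictions below.

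### Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\delta=\log\Delta$. For $x_i\in S$, Definition 1 gives

$$1-r_i+qr_i=\frac{1-p_i+q\Delta p_i}{1-p_i+\Delta p_i}.$$

The sum in (1) is therefore $L_S(\log q+\delta)-L_S(\delta)$, so

$$F(S)=\sup_{\theta\le\delta}L_S(\theta)-L_S(\delta).\tag{5}$$

By concavity, the supremum is $F_{old}(S)$ if $\Delta>\hat q_{MLE}$, and $L_S(\delta)$ otherwise. ∎

**Proof of Corollary 1.** The functions $L_S/n$ are 1-Lipschitz. By the law of large numbers they therefore converge almost surely, uniformly on $[-\delta,\delta]$, to

$$\Lambda(\theta)=\mathbb E\Big[\mathbf 1\{X\in S\}\big(p(X)\theta-\log(1-p(X)+p(X)e^\theta)\big)\Big].$$

By (A2) and (A3), $\Lambda$ is strictly concave, and $\Lambda(0)=\Lambda'(0)=0$. So for large $n$ we have $L_S(\pm\delta)<0=L_S(0)$, which places the maximizer of $L_S$ in $[-\delta,\delta]$. Dividing (5) by $n$ gives $F(S)/n\to\max\Lambda-\Lambda(\delta)=-\Lambda(\delta)$. This is the stated limit, and it is positive and increasing for $\delta>0$. ∎

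### Proof of Theorem 2 (and associated Lemmas)

For $b\ge0$, define

$$g(b,z)=\big(bz-b^2/2\big)_+,\qquad w(z)=g(2c,z)=2c\,(z-c)_+.$$

Give each profile the weight $a_x=\sqrt{\pi(x)p(x)(1-p(x))}>0$, and put

$$G=\sup_{t\ge0}\sum_xg(ta_x,Z_x),\qquad W=\sum_xw(Z_x).$$

Lemmas 1 and 2 compare $G$ with $W$. Lemma 3 identifies $G$ as the limit of $F_u^*$.

**Lemma 1.** *For every $b\ge0$, we have $\mathbb E\,e^{g(b,Z)-w(Z)}\le1$.*

**Proof.** Call the expectation $\psi(b)$. Since $\psi(2c)=1$, it suffices to show that $\psi$ is largest at $2c$. We have $\phi(z)e^{g(b,z)}=\max\{\phi(z),\phi(z-b)\}$. By dominated convergence, $\psi$ is continuous, and for $b>0$,

$$\psi'(b)=\int_{b/2}^\infty(z-b)\,\phi(z-b)\,e^{-w(z)}\,dz=\int_{-b/2}^\infty\nu(u)\rho(u)\,du.$$

Here we substituted $u=z-b$ and set

$$\nu(u)=u\,\phi(u)\,e^{-2cu},\qquad\rho(u)=e^{2c\min(u,\,c-b)}.$$

The function $\nu$ has the sign of $u$, and $\rho$ is nondecreasing. Hence $\nu(u)\rho(u)\ge\nu(u)\rho(0)$, and

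$$\psi'(b)\ge\rho(0)J(b),\qquad\text{where } J(b)=\int_{-b/2}^\infty\nu(u)\,du.$$

Equality holds when $b\ge2c$, because then $c-b\le-b/2$ and $\rho$ is constant on the range of integration. The function $J$ is decreasing, and substituting $v=u+2c$ and using (2) gives

$$J(2c)=e^{2c^2}\int_c^\infty(v-2c)\,\phi(v)\,dv=e^{2c^2}\big(\phi(c)-2c\,\bar\Phi(c)\big)=0.$$

Thus $\psi'\ge0$ on $(0,2c]$ and $\psi'\le0$ on $[2c,\infty)$. ∎

Although we do not need it, Jensen's inequality now gives $\max_b\mathbb E\,g(b,Z)=\mathbb E\,w(Z)$. This maximum is RMMN's definition of $k_1$, and we compute below that it equals $\mu$.

**Lemma 2.** *For any positive weights $a_x$, we have $\mathbb E\,e^{G-W}\le M+1$.*

**Proof.** Let $R_x(t)=e^{g(ta_x,Z_x)-w(Z_x)}$. These are independent, positive, continuous and piecewise smooth functions of $t$, with $R_x(0)\le1$. By the product rule,

$$e^{G-W}=\sup_{t\ge0}\prod_xR_x(t)\le1+\sum_x\int_0^\infty\big(R_x'(t)\big)_+\prod_{x'\ne x}R_{x'}(t)\,dt.$$

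Take expectations. By Tonelli's theorem, independence and Lemma 1,

$$\mathbb E\,e^{G-W}\le1+\sum_x\mathbb E\int_0^\infty\big(R_x'(t)\big)_+\,dt.$$

The last integral is the total rise of $R_x$. If $Z_x\le0$, then $R_x$ is constant. Otherwise it rises to $e^{Z_x^2/2-w(Z_x)}$ at $t=Z_x/a_x$ and never rises again. Each of the $M$ terms is therefore at most

$$\int_0^\infty e^{z^2/2-w(z)}\phi(z)\,dz=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-w(z)}\,dz=\frac{c+1/(2c)}{\sqrt{2\pi}}<1.\qquad∎$$

**Lemma 3.** *If $r_i=p_i$ for all $i$, then $F_u^*\to G$ in distribution as $n\to\infty$.*

**Proof.** Put $\gamma_x(t)=L_{\{x\}}(-t/\sqrt n)$. For each $t$, the best subgroup keeps exactly the profiles with $\gamma_x(t)>0$, so

$$F_u^*=\sup_{t\ge0}\sum_x\gamma_x(t)_+.$$

The third derivative of $\log(1-p+pe^\theta)$ in $\theta$ is at most $1$ in absolute value. Taylor's theorem gives

$$\big|\gamma_x(t)-tU_x+t^2B_x/2\big|\le\frac{t^3}{6\sqrt n},$$

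where

$$U_x=\frac1{\sqrt n}\sum_{i:\,x_i=x}(p_i-y_i),\qquad B_x=\frac1n\sum_{i:\,x_i=x}p_i(1-p_i).$$

The vector $(U_x)_x$ is a normalized sum of centered i.i.d. vectors with covariance $\operatorname{diag}(a_x^2)$, and $B_x\to a_x^2$. Thus $(U_x,B_x)_x\to(a_xZ_x,a_x^2)_x$ in distribution. Since $n$, $U_x$ and $B_x$ determine $\gamma_x$, Skorokhod's theorem lets us assume that this convergence is almost sure.

Then $\gamma_x(t)\to ta_xZ_x-t^2a_x^2/2$ uniformly on bounded intervals. Choose $T>0$ at which all $M$ limits are negative. For large $n$, each $\gamma_x$ is negative at $T$. Being concave and zero at $0$, it is then negative on all of $[T,\infty)$. Therefore $\gamma_x(t)_+\to g(ta_x,Z_x)$ uniformly on $[0,\infty)$, and the suprema converge. ∎

**Proof of Theorem 2.** Integration by parts gives

$$\mathbb E(Z-c)_+=\phi(c)-c\,\bar\Phi(c),\qquad\mathbb E(Z-c)_+^2=(1+c^2)\bar\Phi(c)-c\,\phi(c).$$

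By (2), it follows that $\mathbb E\,w(Z)=\mu$ and $\mathbb E\,w(Z)^2=2\mu(1-c^2)$. So $W$ is a sum of $M$ i.i.d. variables with mean $\mu$ and variance $\sigma^2$. Let $\eta_M$ be the supremum distance between $\Phi$ and the cdf of $(W-\mu M)/(\sigma\sqrt M)$. It depends only on $M$, and it tends to $0$ by the central limit theorem.

Put $s=2\log(M+1)$. Lemma 2 and Markov's inequality give $\mathbb P(G-W>s)\le1/(M+1)$. Now use $F^*\le F_u^*$, and apply the portmanteau theorem to the training limit and to Lemma 3:

$$\mathbb P_\infty(F^*>h)\le\mathbb P(G\ge h)\le\mathbb P(W\ge h-s)+\frac1{M+1}.$$

Since $\bar\Phi$ is 1-Lipschitz, this proves (3) with

$$\varepsilon_M=\eta_M+\frac{2\log(M+1)}{\sigma\sqrt M}+\frac1{M+1}.$$

For (4), let $z=\Phi^{-1}(1-\alpha)$. At $h=h(\alpha)$, the right side of (3) is

$$\bar\Phi\Big(\frac{(k_1-\mu)\sqrt M+k_2z}{\sigma}\Big)+\varepsilon_M.$$

If $k_1>\mu$, this tends to $0$ as $M\to\infty$. If $k_1=\mu$ and $\alpha<\frac12$, it tends to $\bar\Phi(k_2z/\sigma)<\bar\Phi(z)=\alpha$. In both cases it is below $\alpha$ from some $M_0(\alpha)$ on. ∎

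### Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Since $S^T$ is rectangular, $F^*\ge F(S^T)$. By Corollary 1, $F(S^T)/n$ has a positive limit, while $h(\alpha)/n\to0$. ∎

**Proof of Theorem 4.** Since $F^*\ge0$, we may assume $h(\alpha)\ge0$. Each term of $L_{S^T}(\theta)$ is bounded above, and a term with $y_i=0$ tends to $-\infty$ as $\theta\to\infty$. Hence $\hat q_{MLE}<\infty$. By strict concavity,

$$F_{old}(S^T)+Q(\Delta)=\sup_\theta L_{S^T}(\theta)-L_{S^T}(\log\Delta)$$

increases continuously and strictly from $0$ to $\infty$ on $[\hat q_{MLE},\infty)$, with the value at $\Delta=0$ taken as a limit if needed. So $\Delta_{thresh}$ is well defined, and this quantity exceeds $h(\alpha)$ when $\Delta>\Delta_{thresh}$. By Theorem 1 it is the limit in probability of $F(S^T)$, and $F^*\ge F(S^T)$. ∎

### Proof of Proposition 1

**(a)** A single profile is rectangular, so $F^*\ge F(\{x\})$. The proof of Lemma 3 shows that $F(\{x\})\to\sup_bg(b,Z_x)=(Z_x)_+^2/2$ in distribution. Hence $\mathbb P_\infty(F^*>h)\ge\bar\Phi(\sqrt{2h})$ for $h>0$. The threshold $h(\alpha)$ is affine in $z=\Phi^{-1}(1-\alpha)$, so $\sqrt{2h(\alpha)}<z$ for all small $\alpha$. The lower bound then exceeds $\bar\Phi(z)=\alpha$.

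**(b)** Take one attribute, uniform on $M$ values, with $p(x)=\frac12$ throughout. Every subgroup is rectangular, so $F^*=F_u^*$. All weights have a common value $a$, and choosing $t=2c/a$ shows that $G\ge W$. By Lemma 3 and the portmanteau theorem,

$$\mathbb P_\infty(F^*>h)\ge\mathbb P(W>h)\ge\bar\Phi\Big(\frac{h-\mu M}{\sigma\sqrt M}\Big)-\eta_M.$$

Since $\eta_M\le\varepsilon_M$, the claim follows. ∎
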